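# Young measure relaxation gaps for locally controllable systems: sharp dimension and sharp Hölder exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augier, Korda and Rios-Zertuche proposed smooth control problems on a ball whose Young measure relaxation has a gap, in dimension at least 4 for Lagrange problems and at least 5 for Mayer problems. We determine how far such examples can be improved among autonomous, small-time locally controllable systems.

In every dimension $d\ge3$ we construct a polynomial system on the Euclidean unit ball with gaps of both kinds. It is not reversible, its minimal time is $\frac13$-Hölder, and the inward pointing condition fails at a single point.

The dimension and the exponent are optimal. Consider locally controllable Lipschitz dynamics with a compact control set, continuous costs, an interior initial point and a relatively open target. There is no gap on a planar Lipschitz domain. There is also none on a $C^{1,1}$ domain of any dimension if the minimal time is $o(|x-x'|^{1/3})$ at the boundary.

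## 1 Introduction

### 1.1 Main question

This paper is about the following question:

$$\text{How well behaved can a controllable system be and still have } M_{\mathrm c}>M_{\mathrm y}\,?\tag{1}$$

The two numbers are the values of a state-constrained optimal control problem and of its Young measure relaxation. We define them under these **standing assumptions**:

- $U\subset\mathbb R^m$ is compact, and $f\colon\mathbb R^d\times U\to\mathbb R^d$ is continuous and locally Lipschitz in $x$, uniformly in $u$.
- $\Omega\subset\mathbb R^d$ is open, $\mathbf x_0\in\Omega$, and the target $X$ is relatively open in $\overline\Omega$. The choice $X=\overline\Omega$ is allowed.
- The running cost $L(t,x,u)$ and the terminal cost $g(x)$ are continuous.

A Young measure is a measurable family $\nu=(\nu_t)_{t\in[0,T]}$ of probability measures on $U$. Its trajectory and its cost are

$$\gamma(t)=\mathbf x_0+\int_0^t\!\!\int_U f(\gamma(s),u)\,d\nu_s(u)\,ds,\qquad J(\nu)=\int_0^T\!\!\int_U L(t,\gamma(t),u)\,d\nu_t(u)\,dt+g(\gamma(T)).$$

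We call $\gamma$ a *relaxed* trajectory, and an *ordinary* one if $\nu_t=\delta_{u(t)}$. The value $M_{\mathrm y}$ is the infimum of $J$ subject to $\gamma([0,T])\subset\overline\Omega$ and $\gamma(T)\in X$. The value $M_{\mathrm c}$ is the same infimum over ordinary controls.

Let $\mathcal T(x,x')$ be the infimum of the durations of ordinary trajectories from $x$ to $x'$, ignoring the state constraint. The system is (small-time) *locally controllable* at $x$ if $\mathcal T(x,x')\to0$ as $x'\to x$.

**Earlier work.** By the classical relaxation theorem [9, Chs. IV and VI], every relaxed trajectory is a uniform limit of ordinary trajectories with the same initial point and converging costs. These trajectories may leave $\overline\Omega$. Frankowska and Rampazzo [5] showed that they can be kept inside under an inward pointing condition of the type introduced by Soner [8]. For a smooth bounded domain with inner normal $n$, this condition asks that

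$$\max_{u\in U}\ n(p)\cdot f(p,u)>0\tag{2}$$

at every $p\in\partial\Omega$. The consequences for gaps are developed in [2]. For a class of symmetric control-affine systems, Colombo, Khalil and Rampazzo [3] construct neighbouring feasible trajectories with (2) replaced by a condition on a Lie bracket; see also [4].

Augier, Korda and Rios-Zertuche [1] asked whether controllability can substitute for (2). They state Lagrange and Bolza gaps for a Goursat sub-Riemannian structure in dimension $d\ge4$. Adding the cost as a state variable gives their Mayer gaps, and their failure of Filippov–Ważewski approximation, for $d\ge5$. Their domain is a spiral diffeomorphic to a ball, and (2) fails along a curve.

We quote these results as stated and do not use them. We could not verify one step: the ball–box corollary in [1] uses the identity $\varphi(y)+re_1=\varphi(y+re_1)$, which for $r\neq0$ holds only if $y_2=\dots=y_{d-1}=0$.

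**Occupation measure relaxation.** The moment–sum-of-squares hierarchy [6] requires semialgebraic data, and its bounds never exceed $M_{\mathrm y}$. The examples below have polynomial data. The hierarchy therefore applies to them and stays bounded away from $M_{\mathrm c}$.

### 1.2 Main contributions

#### 1.2.1 Gaps in Lagrange and Bolza problems

Let $U_\bullet$ be the set of standard basis vectors of $\mathbb R^{2d}$, and let $U_\triangle=\{u\in\mathbb R^{2d}:u_i\ge0,\ \sum u_i\le1\}$. Our system has the following properties with either control set.

- **P1.** $f(x,u)=\sum_{i=1}^{2d}u_if_i(x)$, where the $f_i$ are polynomial vector fields.
- **P2.** $\Omega$ is the Euclidean unit ball. Any two points of $\overline\Omega$ are joined by an ordinary trajectory in $\overline\Omega$.
- **P3.** Every point of $\mathbb R^d$ has a neighbourhood on which $\mathcal T(x,x')\le C|x-x'|^{1/3}$.
- **P4.** Condition (2) holds at every point of $\partial\Omega$ except one. From that point, one of the $f_i$ enters $\Omega$ at second order: along its integral curve, $1-|x(t)|^2=6t^2+O(t^3)$.

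**Theorem 1.** *For every $d\ge3$ there are a system satisfying P1–P4, a point $\mathbf x_0\in\Omega$ and a polynomial $L(u)\ge0$ such that, with $U=U_\triangle$ and $T=4$:*

1. *for $g=0$ and $X=\Omega\cap\{x_1>1/\sqrt2\}$, one has $M_{\mathrm y}=0$ and $2/81\le M_{\mathrm c}<\infty$;*
2. *for $g=-\frac2{81}x_1$ and $X=\overline\Omega$, one has $M_{\mathrm c}>M_{\mathrm y}$.*

#### 1.2.2 A gap in a Mayer problem and failure of Filippov–Ważewski approximation

**Theorem 2.** *Take the same system and initial point, with $U=U_\bullet$ and $T=4$.*

1. *For $L=0$, $g=-x_1$ and $X=\overline\Omega$, one has $M_{\mathrm c}>M_{\mathrm y}$.*
2. *There are $\delta>0$ and a relaxed trajectory $\gamma$ in $\overline\Omega$ starting at $\mathbf x_0$ such that $\|\gamma-\theta\|_\infty\ge\delta$ for every ordinary trajectory $\theta$ in $\overline\Omega$ with $|\theta(0)-\mathbf x_0|\le\delta$.*

By the classical relaxation theorem, all these gaps disappear when the state constraint is removed.

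#### 1.2.3 Absence of gaps

By [5], the exceptional point in P4 is unavoidable. The next theorem shows that the dimension and the exponent in P3 cannot be improved either. It assumes no inward pointing condition.

**Theorem 3.** *Under the standing assumptions, suppose that the system is locally controllable at every point of $\overline\Omega$ and that one of the following holds.*

- **N1.** *$d=2$, and near each boundary point $\Omega$ is the strict epigraph of a Lipschitz function.*
- **N2.** *$\Omega$ is a $C^{1,1}$ domain, and for each $p\in\partial\Omega$ one has $\mathcal T(x,x')=o(|x-x'|^{1/3})$ as $(x,x')\to(p,p)$.*
- **N3.** *$d=3$, $\Omega$ is a $C^1$ domain, $f(x,U)=-f(x,U)$ for all $x$, and $\dim\operatorname{span}f(p,U)\ge2$ for $p\in\partial\Omega$.*

*Then every relaxed trajectory in $\overline\Omega$ starting at $\mathbf x_0$ is a uniform limit of ordinary trajectories in $\Omega$ starting at $\mathbf x_0$, with converging costs. In particular $M_{\mathrm c}=M_{\mathrm y}$.*

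In dimension one, local controllability implies (2), by Lemma 8 below. So within this class the least dimension for a gap is exactly three, for Lagrange, Bolza and Mayer problems alike.

Case N2 covers every system with locally $\frac12$-Hölder minimal time, symmetric or not. Our example uses one-sided controls and is not sub-Riemannian. Case N3 shows that no example in the rank-two sub-Riemannian class of [1] exists in dimension three.

### 1.3 Ideas and organization of the paper

**Idea of the mechanism.** From [1] we take the strategy of confining trajectories to a boundary curve along which relaxed controls outperform ordinary ones. We produce the confinement differently.

In suitable coordinates the ball is an S-shaped tube. A trajectory must pass one cross-section at height $z\ge0$ and a later one at height $z\le0$. At distance $r$ from a certain great circle, the height can decrease at a small multiple of $r^2$. Moving that far into the ball, however, raises the height by about $r^2$. In bounded time, the only way through is along the circle.

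The exponent $\frac13$ expresses the same balance. Keeping a manoeuvre of duration $\tau$ inside the domain creates an error of order $\tau^2$. If each manoeuvre can produce a displacement much larger than $\tau^3$, repeating it corrects this error in negligible time.

**Organization.** Section 2 defines the example, Section 3 establishes its properties, and Section 4 proves Theorems 1 and 2. Section 5 proves Theorem 3 independently of the example.

## 2 General setting

### 2.1 Coordinates on the ball

Let $d\ge3$, $a=1/\sqrt2$ and $y=(x_2,\dots,x_{d-1})$. Put

$$q=1-2x_1^2-|y|^2,\qquad z=x_d-x_1(1+q).$$

The map $x\mapsto(x_1,y,z)$ is polynomial with polynomial inverse. The symbols $\partial_1,\dots,\partial_{d-1},\partial_z$ refer to these new coordinates. The closed unit ball is $\{h\ge0\}$, where

$$h=1-|x|^2=(1-2x_1^2)\,q-2x_1(1+q)\,z-x_1^2q^2-z^2.\tag{3}$$

The set $S=\{q=z=0\}$ is the intersection of the unit sphere with the hyperplane $x_d=x_1$. It contains the points $p_\pm$ given by $(x_1,y,z)=(\pm a,0,0)$.

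### 2.2 The vector fields

Let $\kappa=1/100$. The $2d$ fields in P1 are

$$f_j^\pm=\pm\partial_j+q\,\partial_z\quad(1\le j\le d-1),\qquad f^\uparrow=\partial_z,\qquad f^\downarrow=-\kappa(q^2+z^2)\,\partial_z .$$

Label the controls in the same way and put $\sigma=\sum_j(u_j^++u_j^-)$. The system is

$$\dot x_j=u_j^+-u_j^-\quad(j\le d-1),\qquad \dot z=\sigma q+u^\uparrow-\kappa u^\downarrow(q^2+z^2).\tag{4}$$

Along the integral curve of $f_1^+$ through $p_\pm$ we have

$$x_1=\pm a+t,\qquad y=0,\qquad q=1-2x_1^2=\mp2\sqrt2\,t+O(t^2),\qquad z=\mp\sqrt2\,t^2+O(t^3).$$

Substituting in (3) gives

$$h=6t^2+O(t^3).\tag{5}$$

Fix $\delta\in(0,\frac14]$ such that both integral curves lie in $\Omega$ for $0<|t|\le\delta$. Let $\mathbf x_0$ be the point at time $-\delta$ on the curve through $p_-$.

### 2.3 The relaxed trajectory and the Lagrangian

Define $\gamma\colon[0,4]\to\overline\Omega$ in four pieces.

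1. Follow $f_1^+$ from $\mathbf x_0$ to $p_-$.
2. Go from $p_-$ to $p_+$ in $S$ along the half-ellipse $2x_1^2+x_2^2=1$, $x_2\ge0$, with $|\dot x_1|+|\dot x_2|=1$. This takes time $2+\sqrt2$. Since $q=0$, the velocity is a convex combination of $f_1^+$ and $f_2^\pm$.
3. Follow $f_1^+$ for time $\delta$.
4. Rest until time $4$, using a convex combination of $f^\uparrow$ and $f^\downarrow$.

Thus $\gamma$ is the trajectory of a Young measure on $U_\bullet$. Its endpoints lie in $\Omega$ and have first coordinates $-a-\delta$ and $a+\delta$.

The Lagrangian of Theorem 1 is

$$L(u)=(u_1^+-u_1^-)^2\sum_{j=2}^{d-1}(u_j^+-u_j^-)^2 .$$

It equals $\dot x_1^2|\dot y|^2$ along ordinary trajectories and vanishes on $U_\bullet$.

## 3 Preliminary auxiliary results

### 3.1 Controllability

**Lemma 4.** *Property P3 holds.*

*Proof.* It suffices to use $U_\bullet$. We work in a fixed bounded set, on which all constants below are uniform. We claim that for small $\tau>0$, from any point $x$, one can lower $z$ by at least $\kappa\tau^3$ in time $O(\tau)$ and end with the same $(x_1,y)$.

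If $|q|\ge\tau$, follow $f^\downarrow$ for time $\tau$.

If $|q|<\tau$, then $2x_1^2+|y|^2\ge\frac12$. So for some $j\le d-1$, moving $x_j$ away from $0$ at unit speed decreases $q$ at a rate of at least a constant $c>0$. Do this for time $\lambda\tau$ and return, using $f_j^\pm$. The change in $z$ is

$$\int q\,dt\le(2\lambda-c\lambda^2)\tau^2\le-\tau^2$$

for a large fixed $\lambda$. This proves the claim.

Now let $|x'-x|=c'\tau^3$, with $c'>0$ a small constant. Lower $z$ as above. Then use the $f_j^\pm$ to match the coordinates $(x_1,y)$ of $x'$, which changes $z$ by $O(c'\tau^3)$. We are still below $x'$, at distance $O(\tau)$, and $f^\uparrow$ completes the trajectory. The total time is $O(\tau)$. ∎

**Lemma 5.** *Properties P2 and P4 hold.*

*Proof.* Outside $S$, the fields $f^\uparrow$ and $f^\downarrow$ are nonzero and point in opposite directions, so the $2d$ fields positively span $\mathbb R^d$. On $S$ we have $f_j^\pm=\pm\partial_j$, $dq\ne0$ and

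$$dh=(1-2x_1^2)\,dq-2x_1\,dz .$$

Hence at every boundary point other than $p_\pm$, some field points strictly inward and some field points strictly outward. At $p_-$ the field $f^\uparrow$ points strictly inward. At $p_+$ no field does. Together with (5), this proves P4.

It also shows that every boundary point can be reached from $\Omega$ and left into $\Omega$. Since $\Omega\cap S=\emptyset$, any two points near a given point of $\Omega$ can be joined within $\Omega$: adjust $(x_1,y)$ first and then $z$. Connectedness of $\Omega$ gives P2. ∎

### 3.2 Trajectories that cross the ball

**Proposition 6.** *Consider a solution of (4) in $\overline\Omega$ with controls in $U_\triangle$, on an interval $[t_0,t_1]$ of length at most $4$. Suppose that $x_1(t_0)=-a$, $x_1(t_1)=a$, and $|x_1|<a$ in between. Then the solution lies in $S$.*

*Proof.* Along the solution, $0<1+q\le2$ and $|\dot q|\le3\sigma$. Write $q_\pm=\max(\pm q,0)$ and set

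$$\beta(t)=\tfrac16-2\kappa(t-t_0)\in(0,\tfrac16],\qquad \Phi=z-\beta q_+^2 .$$

We show that $\Phi\ge0$.

At $t_0$, (3) gives $\sqrt2(1+q)z\ge q^2/2$. Thus $z\ge q^2/6$ and $\Phi(t_0)\ge0$.

Almost everywhere,

$$\dot\Phi\ \ge\ \sigma q-\kappa(q^2+z^2)+2\kappa q_+^2-\sigma q_+\ =\ -\sigma q_--\kappa q_-^2+\kappa(q_+^2-z^2).$$

Since $z^2\le2\Phi^2+2\beta^2q_+^4\le2\Phi^2+q_+^2$, it follows that

$$\dot\Phi\ge-2q_--2\kappa\Phi^2.\tag{6}$$

Suppose that $\Phi<0$ and $q<0$ at some time in $(t_0,t_1)$. Then $z=\Phi$, and (3) gives

$$0<(1-2x_1^2)\,q_-\le2x_1(1+q)\,|\Phi| .$$

So $x_1>0$ and $q_-\le2|\Phi|/(1-2x_1^2)$.

On any interval $[t_0,t']$ with $t'<t_1$, the maximum of $x_1$ is less than $a$. There (6) yields $\dot\Phi\ge-C|\Phi|$ almost everywhere on $\{\Phi<0\}$. Gronwall's lemma, applied to the negative part of $\Phi$, gives $\Phi\ge0$. Consequently

$$z\ge\beta(t_1)\,q_+^2\quad\text{on }[t_0,t_1].$$

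The transformation $(t,x_1,y,z)\mapsto(t_0+t_1-t,-x_1,y,-z)$ preserves $q$, $h$ and the hypotheses. It also preserves (4), after exchanging $u_j^+$ and $u_j^-$ for $j\ge2$. Hence $z\le-\beta(t_1)q_+^2$ as well.

Therefore $z=q_+=0$. Now (3) gives $q\ge0$ on $(t_0,t_1)$, so $q=0$ throughout. ∎

## 4 The gaps and proofs of Theorems 1 and 2

Say that a trajectory in $\overline\Omega$ on $[0,4]$ *crosses* if it starts in $\{x_1\le-a\}$ and reaches $\{x_1=a\}$. Let $t_1$ be the first time at which $x_1=a$, and let $t_0$ be the last earlier time at which $x_1=-a$. By Proposition 6, $2x_1^2+|y|^2=1$ on $[t_0,t_1]$, so

$$2x_1\dot x_1=-y\cdot\dot y\quad\text{a.e. on }[t_0,t_1].\tag{7}$$

*Proof of Theorem 1.* For an ordinary crossing trajectory, (7) and $|y|\le1$ give $L\ge4x_1^2\dot x_1^4$ on $[t_0,t_1]$. By Hölder's inequality,

$$\int_0^4L\,dt\ \ge\ \frac4{4^3}\Big(\int_{t_0}^{t_1}|x_1|^{1/2}|\dot x_1|\,dt\Big)^4\ \ge\ \frac1{16}\Big(\int_{-a}^a|s|^{1/2}ds\Big)^4=\frac2{81}.$$

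In part 1, every feasible trajectory crosses, so $M_{\mathrm c}\ge2/81$. The Young measure of Section 2.3 has cost $0$. Its barycentre is a feasible ordinary control in $U_\triangle$, so $M_{\mathrm c}<\infty$.

In part 2, that Young measure has cost $-\frac2{81}(a+\delta)$. An ordinary trajectory costs at least $0$ if it crosses, and at least $-\frac2{81}a$ otherwise. ∎

*Proof of Theorem 2.* With ordinary controls in $U_\bullet$, at almost every time either $\dot x_1=0$ or $\dot y=0$. By (7), a crossing trajectory would have $x_1^2$ constant while $x_1$ runs from $-a$ to $a$. So no ordinary trajectory crosses.

If $|\theta(0)-\mathbf x_0|\le\delta$, then $\theta$ starts in $\{x_1\le-a\}$ and hence stays in $\{x_1<a\}$. The curve $\gamma$ ends at $x_1=a+\delta$. Both assertions follow. ∎

**Remark 7.** The Mayer problems in [1] use a control set $U\subset\mathbb R^2$ containing $[-1,1]^2$. To obtain that format, choose smooth functions $\alpha_i\colon\mathbb R^2\to[0,1]$ with disjoint supports in the square, each attaining the value $1$. The proof of Theorem 2 applies unchanged to $f(x,u)=\sum_i\alpha_i(u)f_i(x)$.

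## 5 Absence of gaps and proof of Theorem 3

Fix a Young measure $\nu$ with trajectory $\gamma\colon[0,T]\to\overline\Omega$ starting at $\mathbf x_0$. All our approximations stay near $\gamma$. After a cutoff, we may therefore assume that $|f|\le K$ and that $f$ is $K$-Lipschitz in $x$, with $K\ge1$.

The plan is to follow $\gamma$ with a small inward displacement. Such a displacement stays inward for a uniform length of time. We then reset its direction by a negligible change of the control, and repeat.

### 5.1 Inward displacements

Let $G(p)=\operatorname{conv}f(p,U)$, and let $C(p)$ be the closed convex cone it generates.

**Lemma 8.** *If the system is locally controllable at $p$, then $0\in G(p)$ and $C(p)$ contains a line through the origin.*

*Proof.* If $0\notin G(p)$, some linear function increases along all short trajectories from $p$. This contradicts local controllability.

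If $C(p)$ contains no line, there is $\lambda\ne0$ with $\lambda\cdot v\ge|v|$ on $C(p)$. For an ordinary trajectory $\theta$ from $p$, put $m(t)=\int_0^t|f(p,u(s))|\,ds$. Gronwall's lemma gives $|\theta(t)-p|\le e^{Kt}m(t)$. Hence

$$\lambda\cdot(\theta(t)-p)\ge m(t)\big(1-|\lambda|Kte^{Kt}\big)\ge0$$

for small $t$, which is again a contradiction. ∎

For $p\in\overline\Omega$, let $I(p)$ be the set of $\xi$ for which there is $r>0$ such that

$$x+\varepsilon\xi'\in\Omega\quad\text{whenever }x\in\overline\Omega,\ |x-p|<r,\ |\xi'-\xi|<r,\ 0<\varepsilon<r .$$

This is the hypertangent cone of nonsmooth analysis; see [7]. From the definition, it is an open convex cone, and its graph is open in $\overline\Omega\times\mathbb R^d$. On a compact subset of the graph, $x+\varepsilon\xi\in\Omega$ holds for all small $\varepsilon>0$ uniformly.

At an interior point, $I(p)=\mathbb R^d$. At a Lipschitz boundary point, $I(p)$ is nonempty and does not contain $0$. At a $C^1$ boundary point, $I(p)=\{\xi:n(p)\cdot\xi>0\}$.

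An *$\eta$-copy* of $\nu|_{[0,t]}$ is a Young measure with two properties:

- It is obtained from $\nu|_{[0,t]}$ by deleting finitely many time intervals and inserting finitely many arbitrary pieces, with total deleted and inserted length at most $\eta$.
- Its trajectory from $\mathbf x_0$ lies in the open set $\Omega$.

Let $A(t)$ be the set of all limits

$$\xi=\lim_{k\to\infty}\frac{x_k-\gamma(t)}{\varepsilon_k},\tag{8}$$

where $\varepsilon_k\downarrow0$, $\eta_k\to0$, and $x_k$ is the endpoint of an $\eta_k$-copy of $\nu|_{[0,t]}$. This set is invariant under positive scaling, and closed by a diagonal argument. Clearly $0\in A(0)$.

**Lemma 9.** *If $A(T)\ne\emptyset$, the approximation asserted in Theorem 3 exists.*

*Proof.* There are $\eta$-copies of $\nu$ for all $\eta>0$. In such a copy, each retained time is shifted by at most $\eta$. By Gronwall's lemma, the two trajectories differ by at most $K\eta e^{KT}$ at corresponding times.

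Make the duration equal to $T$, either by truncating or by resting at the endpoint, which Lemma 8 permits. As $\eta\to0$, the resulting relaxed trajectories converge uniformly to $\gamma$. Their costs converge because $L$ and $g$ are uniformly continuous on compact sets.

Each of these trajectories has compact image in $\Omega$. The classical relaxation theorem therefore approximates it, and its cost, by ordinary trajectories in $\Omega$. ∎

### 5.2 Three elementary moves

**Lemma 10.** *Write $p=\gamma(t)$.*

1. *Let $s<t$ and $\xi\in A(s)$. Let $B$ be the closed ball with centre $\xi$ and radius $(e^{K(t-s)}-1)|\xi|$, and assume that $B\subset I(\gamma(r))$ for all $r\in[s,t]$. Then there is $\xi'\in B\cap A(t)$. If $t<T$ and $v=\dot\gamma(t)$ exists, then also $\xi'+\mathbb Rv\subset A(t)$.*
2. *If $\xi\in A(t)\cap I(p)$, $w\in C(p)$ and $\xi+w\in I(p)$, then $\xi+w\in A(t)$.*
3. *If $p\in\Omega$ and $A(t)\ne\emptyset$, then $A(t)=\mathbb R^d$.*

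*Proof.* In each case we extend copies that realize $\xi$ as in (8).

(1) Continue with $\nu$ from time $s$. Call the trajectories $\theta_k$ and put $\xi_k=(\theta_k-\gamma)/\varepsilon_k$. Then $|\dot\xi_k|\le K|\xi_k|$, so on $[s,t]$ the function $\xi_k$ stays within $o(1)$ of $B$.

The compact set $\gamma([s,t])\times B$ lies in the open graph of $I$. So for large $k$, the curve $\theta_k$ lies in $\Omega$ on $[s,t]$, and on a fixed slightly longer interval if $t<T$. Along a subsequence, $\xi_k(t)\to\xi'\in B$. Stopping at time $t+\lambda\varepsilon_k$ instead, for any $\lambda\in\mathbb R$, gives the limit $\xi'+\lambda v$.

(2) Since $A(t)$ is closed and $I(p)$ is open, we may assume that $w=\lambda v$ with $\lambda\ge0$ and $v\in G(p)$. For time $\lambda\varepsilon_k$, apply a constant relaxed control whose velocity at $p$ is $v$. The rescaled trajectories converge uniformly to the segment $[\xi,\xi+w]\subset I(p)$. The trajectories therefore lie in $\Omega$ for large $k$, and $\xi+w\in A(t)$.

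(3) Let $\xi\in A(t)$ and $w\in\mathbb R^d$. Choose controls steering $p$ to $p+\varepsilon_kw$ in times $\tau_k\to0$, and apply them from $x_k$. For large $k$ the trajectories stay in $\Omega$. They end within $(e^{K\tau_k}-1)|x_k-p|=o(\varepsilon_k)$ of $x_k+\varepsilon_kw$. ∎

### 5.3 Resetting the displacement

Call $t\in(0,T)$ a *reset time* if $I(\gamma(t))\subset A(t)$ whenever the assumption of Lemma 10(1) holds for this $t$ and some $s,\xi$. By Lemma 10(3), every $t\in(0,T)$ with $\gamma(t)\in\Omega$ is a reset time.

**Lemma 11.** *Assume N1.*

1. *If $t\in(0,T)$ and $\dot\gamma(t)$ exists and is nonzero, then $t$ is a reset time.*
2. *If $\gamma\equiv p\in\partial\Omega$ on $[s,s']$, then $A(s)\cap I(p)\subset A(s')$.*

*Proof.* (1) We may assume that $p=\gamma(t)\in\partial\Omega$. Put $v=\dot\gamma(t)$. Since

$$p=\gamma(t\mp\varepsilon)+\varepsilon(\pm v+o(1))\notin\Omega,$$

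neither $v$ nor $-v$ lies in $I(p)$. The convex cone $I(p)$ thus lies strictly on one side of the line $\mathbb Rv$. For $\xi'$ as in Lemma 10(1), the parallel line $\xi'+\mathbb Rv\subset A(t)$ meets every ray of $I(p)$. Hence $I(p)\subset A(t)$.

(2) Let $\xi\in A(s)\cap I(p)$, and let $\ell\subset C(p)$ be the line from Lemma 8. Choose a closed ball $B'\subset I(p)$ centred at $\xi$, disjoint from $\ell$ if $\xi\notin\ell$. By Lemma 10(1), there is $\tau'>0$ with the following property: if $s\le r<t\le s'$, $t-r\le\tau'$ and $\xi\in A(r)$, then some $\xi'\in B'$ lies in $A(t)$.

If $\xi\notin\ell$, then $\xi'+w$ is a positive multiple of $\xi$ for some $w\in\ell$. Lemma 10(2) gives $\xi\in A(t)$.

If $\xi\in\ell$, the same lemma gives $\xi'+j\xi\in A(t)$ for all $j\in\mathbb N$. Dividing by $j$ and letting $j\to\infty$ again gives $\xi\in A(t)$.

Finitely many such steps reach $s'$. ∎

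**Lemma 12.** *Under N2, every $t\in(0,T)$ is a reset time.*

*Proof.* Let $p=\gamma(t)\in\partial\Omega$, $\xi\in A(t)\cap I(p)$ and $\xi^*\in I(p)$. Translate so that $p=0$, and write $n=n(p)$ and $G=G(p)$. With the notation of (8), it suffices to join $x_k$ to $x_k^*=\varepsilon_k\xi^*$ within $\Omega$ in time $o(1)$.

*Scale.* The boundary is $C^{1,1}$. After enlarging $K$, every sufficiently small $x$ with $n\cdot x>K|x|^2$ lies in $\Omega$. Put $\tau=c\sqrt{\varepsilon_k}$, where the constant $c>0$ is so small that

$$n\cdot x_k\ge20K^3\tau^2,\qquad n\cdot x_k^*\ge20K^3\tau^2$$

for large $k$. Both points have norm $O(\tau^2)$.

All the trajectories below stay in the ball $\{|x|\le3K\tau\}$. In this ball,

$$|f(x,u)-f(0,u)|\le3K^2\tau,\qquad\text{and}\qquad n\cdot x>9K^3\tau^2\ \Longrightarrow\ x\in\Omega.\tag{9}$$

Define

$$D=\max\{\,n\cdot w_1:\ w_1,w_2\in\tau G,\ |w_1+w_2|\le4K^2\tau^2\,\}.$$

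Since $0\in G$, we have $D\ge0$. The number $D$ plays two roles. We can travel a distance $D$ inward and come back, and no short, nearly closed trajectory can travel much more than $D$ outward.

*Going in and coming back.* Let $(w_1,w_2)$ attain the maximum. Take constant relaxed controls with velocities $w_1/\tau$ and $w_2/\tau$ at $0$. Run the first forward from $x_k$ for time $\tau$, ending at a point $b$. Solve the equation for the second backward from $x_k^*$ for time $\tau$, obtaining a trajectory from a point $b^*$ to $x_k^*$.

By (9), these arcs are within $3K^2\tau^2$ of $x_k+sw_1$ and $x_k^*-sw_2$ respectively, for $0\le s\le1$. We have $n\cdot w_1=D$ and $-n\cdot w_2\ge D-4K^2\tau^2$. So on both arcs $n\cdot x\ge13K^3\tau^2+sD$, and both lie in $\Omega$.

It follows that on the segment $[b,b^*]$,

$$n\cdot x\ge D+13K^3\tau^2,\qquad|x|\le2K\tau.\tag{10}$$

Moreover $|b-b^*|\le C_1\tau^2$, with $C_1$ independent of $k$.

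*Joining $b$ to $b^*$.* Fix $M>0$. Divide $[b,b^*]$ into at most $1+C_1/(M\tau)$ pieces of length at most $M\tau^3$. By N2, for large $k$ the endpoints of each piece are joined by an ordinary trajectory $\theta\colon[0,r_1]\to\mathbb R^d$ with $r_1\le\tau$. By (10), it stays in $\{|x|\le3K\tau\}$.

Let $u$ be its control. For $r\in[0,r_1]$, put

$$w_1'=\int_r^{r_1}f(0,u(s))\,ds,\qquad w_2'=\int_0^rf(0,u(s))\,ds .$$

Both vectors lie in $\tau G$, because $G$ is convex and contains $0$. For large $k$,

$$|w_1'+w_2'|\le M\tau^3+3K^2\tau^2\le4K^2\tau^2 .$$

Hence $n\cdot w_1'\le D$. By (9) and (10),

$$n\cdot\theta(r)\ \ge\ n\cdot\theta(r_1)-D-3K^2\tau^2\ \ge\ 10K^3\tau^2 .$$

So $\theta$ lies in $\Omega$.

The whole journey from $x_k$ to $x_k^*$ takes time at most $3\tau+C_1/M$. Let $k\to\infty$ and then $M\to\infty$. ∎

**Lemma 13.** *Under N3, every $t\in(0,T)$ is a reset time.*

*Proof.* Let $p=\gamma(t)\in\partial\Omega$, $\xi\in A(t)\cap I(p)$ and $\xi^*\in I(p)$.

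If (2) fails at $p$, symmetry and the rank assumption show that $C(p)$ is the tangent plane. Lemma 10(2) then takes $\xi$ to a positive multiple of $\xi^*$.

Otherwise some field $f(\cdot,u)$ points strictly inward at $p$. Let $\phi_r$ be its flow. For small $r>0$, points of $\Omega$ near $p$ stay in $\Omega$ up to time $r$, and $b=\phi_r(p)\in\Omega$.

Put $x_k^*=p+\varepsilon_k\xi^*$. Both $\phi_r(x_k)$ and $\phi_r(x_k^*)$ tend to $b$, so both are reached from $b$ within $\Omega$ in time $o(1)$. By symmetry and measurable selection, trajectories can be retraced. The route

$$x_k\to\phi_r(x_k)\to b\to\phi_r(x_k^*)\to x_k^*$$

therefore lies in $\Omega$ and takes time $2r+o(1)$. Letting $r\to0$ gives $\xi^*\in A(t)$. ∎

### 5.4 Proof of Theorem 3

The cones $I(p)$ are nonempty and convex, and their graph is open. A partition of unity gives a continuous map $N\colon[0,T]\to\mathbb R^d$ with $N(t)\in I(\gamma(t))$. Call $s$ *good* if $N(s)\in A(s)$. By Lemma 10(3), the time $0$ is good.

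By compactness there is $\tau_0>0$ such that Lemma 10(1) applies to $\xi=N(s)$ whenever $s$ is good and $s<t\le\min(s+\tau_0,T)$. For these $t$ we have $A(t)\cap I(\gamma(t))\ne\emptyset$, and every reset time among them is good.

Let $s$ be good. We show that either $A(T)\neq\emptyset$ or there is a good time larger than $s+\tau_0/2$. If $s+\tau_0\ge T$, the first alternative holds. If $s+\tau_0<T$ and $(s+\tau_0/2,s+\tau_0)$ contains a reset time, the second holds.

By Lemmas 12 and 13, the remaining case can occur only under N1. By Lemma 11(1), $\gamma$ is then constant on that interval, equal to some $p\in\partial\Omega$. Let $s'\le T$ be the largest time such that $\gamma\equiv p$ on $[s+\tau_0/2,s']$. Lemma 11(2) gives a vector $\xi\in A(s')\cap I(p)$.

If $s'=T$, the first alternative holds. Otherwise there are times $t>s'$, arbitrarily close to $s'$, at which $\dot\gamma(t)$ exists and is nonzero. For such a $t$ close enough to $s'$, Lemma 10(1) applies to $\xi$, because the graph of $I$ is open. By Lemma 11(1), this $t$ is good.

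After finitely many steps we obtain $A(T)\ne\emptyset$, and Lemma 9 gives the approximation. Since $X$ is relatively open, the approximating trajectories eventually end in $X$ whenever $\gamma$ does. Hence $M_{\mathrm c}=M_{\mathrm y}$. ∎
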